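# Experimental Design Without Repetitions: Sharp Rounding and High-Dimensional Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to choose which $k$ of $m$ feature vectors in $\mathbb R^d$ to label is to solve a convex relaxation and round its solution. Sharp rounding guarantees are known when a vector may be chosen several times. Lau, Wang and Zhou derived them with interlacing polynomials and left open the setting without repetitions. We show that their guarantees for E-, A- and D-design hold without repetitions, with the same constants, for every $k\ge d$. The algorithms are deterministic and run in polynomial time. We then treat regularized designs, where the effective dimension replaces $d$, and give a one-pass algorithm for spectral rounding with costs. The constant for A-design is optimal for all $k$ and $d$. Those for E- and D-design, and our bound on the posterior variance, are optimal when $k$ and $d$ grow proportionally.

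| Criterion | Known with repetitions | Known without repetitions | This paper, without repetitions |
|---|---|---|---|
| E | $\big(1-\sqrt{(d-1)/k}\big)^{-2}$ | $1+\varepsilon$ if $k\gtrsim d/\varepsilon^2$ | $\big(1-\sqrt{(d-1)/k}\big)^{-2}$ |
| A | $k/(k-d+1)$ | $1+\varepsilon$ if $k\gtrsim d/\varepsilon$; $d$ if $k=d$ | $k/(k-d+1)$ |
| D | $k\,((k-d)!/k!)^{1/d}$ | $1+\varepsilon$ if $k\gtrsim d/\varepsilon$; $e$ always | $k\,((k-d)!/k!)^{1/d}$ |

**Table 1.** Approximation ratios relative to the convex relaxation. Earlier results are from [1, 12, 13, 20, 23].

## 1 Introduction

In many learning pipelines features are cheap and labels are expensive, so the learner must decide which examples of a pool to annotate. For linear models, the quality of this decision depends only on the covariance matrix of the selected examples. Optimizing a function of that matrix is the classical problem of *experimental design*. Its usual versions are computationally hard, but they have convex relaxations in which examples are selected fractionally. The difficulty lies in turning a fractional selection into an actual one.

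This rounding step has been studied through volume sampling [3, 20, 23], regret minimization [1] and local search [13]. Lau, Wang and Zhou [12] gave a unified treatment based on interlacing polynomials [17]. It covers every budget $k\ge d$ and gives the second column of Table 1. Their analysis draws examples independently, so one example may be selected many times. This is unsuitable when each example carries a single label. Forbidding repetitions is also the more general problem, since repetitions can be simulated by duplicating the pool. The authors of [12] leave this case open, observing that it is unclear which distributions and expected polynomials to use. We therefore ask:

> *Does forbidding repetitions weaken the rounding guarantees?*

We prove that it does not, for any of the three criteria and any budget. For E- and A-design, a suitable distribution is a damped form of Sampford's survey design [21]. For D-design, we show that the greedy procedure behind the bound with repetitions can delete each example once it is selected.

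In high dimensions the budget is often smaller than $d$, and the estimator is regularized. The relevant complexity is then an effective dimension $d_B$. Dereziński, Liang and Mahoney [9] obtain ratio $1+\varepsilon$ for Bayesian A-design with a budget of order $d_B/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon)$; see also [25]. For Gaussian examples, random matrix theory describes the regularized inverse covariance much more precisely, through the Silverstein equation [22]. This suggests a second question:

> *Does every pool contain a design that is as good as the Gaussian prediction?*

We show that it does, up to one example, with no distributional assumption and no limit.

### 1.1 Problem formulation

**Unregularized case.** The pool is $v_1,\dots,v_m\in\mathbb R^d$. For $y\in\mathbb R^m$ and $S\subseteq[m]$, let
$$A_y:=\sum_{i=1}^m y_iv_iv_i^\top,\qquad A_S:=\sum_{i\in S}v_iv_i^\top .$$
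A *design* is a set $S$ of $k$ distinct indices. The E-, A- and D-criteria, all to be minimized, are
$$\lambda_{\min}(A_S)^{-1},\qquad \operatorname{tr}A_S^{-1},\qquad(\det A_S)^{-1/d}.$$
The relaxation replaces $A_S$ by $A_x$, where $x\in[0,1]^m$ and $\sum_ix_i=k$. We round an arbitrary such $x$. Taking $x$ optimal gives the ratios of Table 1.

**Regularized case.** Given a prior precision $B\succeq0$, the criteria are evaluated at $B+A_S$. The inverse of this matrix is the posterior covariance in Bayesian linear regression with unit noise. Ridge regression corresponds to $B=\lambda I$.

### 1.2 Contributions

1. **Rounding without repetitions.** Theorem 2.1 extends the bounds of [12, Theorems 1.1–1.3] to designs without repetitions. Proposition 2.3 supplies a distribution and an expected polynomial of the kind asked for there.
2. **Regularization and costs.** Theorem 3.1 gives a one-pass rounding rule that preserves an arbitrary, possibly indefinite, matrix lower bound. Theorem 3.3 attains the Gaussian prediction for the posterior covariance. It gives ratio $1+\varepsilon$ once $k\ge(1+1/\varepsilon)(d_B+1)$.
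3. **Sharpness.** Proposition 4.1 gives matching instances. In particular, we determine the limiting integrality gap of E-design when $d$, $k$ and $m$ grow proportionally.

### 1.3 Assumptions and definitions

Running times count arithmetic operations, comparisons and square roots. Further notation and the results we quote are collected in Appendix A.

**Assumption 1.** The vector $x\in[0,1]^m$ has integer sum $k\ge1$. The matrices $B\succeq0$ and $X:=A_x$ satisfy $B+X\succ0$.

**Definition 1.1 (Degrees of freedom).** For $u>0$, let
$$\operatorname{df}(u):=\operatorname{tr}\big[uX(B+uX)^{-1}\big].$$
The *effective dimension* is $d_B:=\operatorname{df}(1)\le d$.

We write $\mathbb P_z$ and $\mathbb E_z$ for a random set $S$ that contains each $i$ independently with probability $z_i$.

**Definition 1.2 (Damped Sampford law).** For $z\in(0,1)^m$ and $m>k$, let
$$h(S):=\mathbf 1\{|S|=k\}\sum_{j\notin S}z_j,\qquad \mu_z(S):=\frac{h(S)\,\mathbb P_z(S)}{\mathbb E_z h}.$$

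When $\sum_i z_i=k$, this is Sampford's design [21], whose negative dependence properties were established in [6]. We use it with $z=ux$ for some $u<1$.

## 2 Unregularized designs

In this section $B=0$.

**Theorem 2.1.** *Let Assumption 1 hold with $B=0$ and $k\ge d$, and let $C\succeq0$. For each of the following inequalities, a deterministic polynomial-time algorithm finds a set $S$ of $k$ distinct indices that satisfies it:*
$$A_S\succeq\Big(1-\sqrt{\tfrac{d-1}{k}}\Big)^2X,\tag{E}$$
$$\operatorname{tr}(CA_S^{-1})\le\frac{k}{k-d+1}\operatorname{tr}(CX^{-1}),\tag{A}$$
$$\det A_S\ge\frac{k!}{(k-d)!\,k^d}\det X.\tag{D}$$

A natural attempt is to sample $k$ distinct indices with marginals $x$, but this fails. If $k=d$, $v_1=0$ and $x_1=1$, every such sample is singular. The law $\mu_{ux}$ avoids the problem by committing only $uk$ units of the budget to $x$.

Its analysis rests on one scalar inequality. Let
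$$\hat h(p):=\sum_{S}h(S)\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j),\qquad p\in\mathbb R^m,$$
be the multi-affine extension of $h$. We need to evaluate it at points with some coordinates larger than one.

**Lemma 2.2.** *Let $z\in(0,1)^m$ and $m>k$. Suppose that $\sum_jp_j\le k$ and that, for each $j$, either $p_j=z_j$ or $p_j\ge1$. Fix $i$ with $p_i=z_i$. Then $\hat h$, as a function of its $i$-th coordinate with the others held at $p$, is nondecreasing, and it is positive at $1$.*

**Proposition 2.3.** *In the setting of Theorem 2.1, assume that $d\ge2$, $m>k$ and all $x_i>0$. Let $S\sim\mu_{ux}$.*

1. *If $u=1-\sqrt{(d-1)/k}$, then $\ell\mapsto\mathbb E\det(A_S-\ell X)$ has only real roots, and they all exceed $u^2$.*
2. *If $u=(k-d+1)/k$, then $\mathbb E\det A_S>0$ and $\mathbb E\operatorname{adj}(A_S)\preceq(uX)^{-1}\,\mathbb E\det A_S$.*

These two statements give (E) and (A).

For (D) we select one index at a time and delete it. We then rescale the remaining weights, as in Brewer's sampling procedure [7]. The potential is the one used with repetitions in [12, 23], namely the expected determinant when the rest of the budget is spent on independent draws. The new step is to show that some index can be selected *and deleted* without decreasing this potential.

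**Insights and properties.** For $k=2d$, (E) gives an approximation ratio below $12$ for every pool. Since (E) is a matrix inequality, the same ratio holds for every monotone criterion that is homogeneous of degree $-1$, such as the largest predictive variance.

Part 2 of Proposition 2.3 is also a matrix inequality. Reweighting $\mu_{ux}$ by $\det A_S$, as in proportional volume sampling [20], gives a single random design with
$$\mathbb E A_S^{-1}\preceq\frac{k}{k-d+1}X^{-1}.$$

## 3 Regularized designs

A spectral guarantee for $B+A_S$ has the form $M+A_S\succ0$, where $M$ is typically indefinite. The next result rounds any such inequality. For $M\succeq0$, the numbers $\pi_i$ below are the inclusion probabilities of the regularized determinantal process of [9]. For indefinite $M$ they can exceed one, and their sum acts as a barrier in the sense of [4].

**Theorem 3.1.** *Let $M$ be symmetric and let $z\in[0,1]^m$ satisfy $M+A_z\succ0$. Define*
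$$\pi_i(z):=z_i+z_i(1-z_i)\,v_i^\top(M+A_z)^{-1}v_i .$$
*For any costs $c\in\mathbb R_+^m$, a deterministic algorithm finds, in $O(md^2+d^3)$ operations, a set $S$ with*
$$M+A_S\succ0\qquad\text{and}\qquad\sum_{i\in S}c_i\le\sum_{i=1}^mc_i\pi_i(z).$$

After initialization, the algorithm visits each index once, in any order. To state its consequences, let
$$\mathsf w(\alpha,\beta):=\Big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\Big)^2 .$$

**Corollary 3.2.** *The following sets can be found within the same running time.*

1. *Under Assumption 1 with $0<d_B<k$, a design with*
$$B+A_S\succ\big(1-\sqrt{d_B/k}\big)^2(B+X).$$
2. *For any $x\in[0,1]^m$ and $c\in\mathbb R^m_+$, a set with $A_S\succeq A_x$ and*
$$\sum_{i\in S}c_i\le\Big(\sqrt{\langle c,x\rangle}+\sqrt{d\,\|c\|_\infty}\Big)^2.$$
3. *Under Assumption 1 with $B=0$ and $d\le k<m$, a design with $A_S\succeq\ell X$, for any given*
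$$0<\ell<\frac mk\,\mathsf w\Big(\frac dm,\frac{k+1}{m}\Big).$$

Part 2 sharpens the spectral rounding of Lau and Zhou [14] in the case of one cost vector. Their algorithm is randomized and has cost $(1+O(\varepsilon))\langle c,x\rangle+O(d\|c\|_\infty/\varepsilon)$. For uniform $x$, bounds like part 3 are known from column subset selection [11, 27]. Here $x$ is arbitrary.

For trace criteria, the loss is linear in $d_B/k$.

**Theorem 3.3.** *Let Assumption 1 hold, let $C\succeq0$, and let $u\in(0,1)$ satisfy*
$$uk+\operatorname{df}(u)\le k-1.\tag{1}$$
*A deterministic polynomial-time algorithm finds a design with*
$$\operatorname{tr}\big[C(B+A_S)^{-1}\big]\le\operatorname{tr}\big[C(B+uX)^{-1}\big].\tag{2}$$
*If $k>d_B+1$, one can choose $u$ so that the right-hand side is at most $\frac{k}{k-d_B-1}\operatorname{tr}[C(B+X)^{-1}]$.*

To interpret (1), take $B=\lambda I$ and $\kappa=\lambda/u$. The equation $uk+\operatorname{df}(u)=k$ becomes
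$$\kappa=\lambda+\frac{\kappa}{k}\operatorname{tr}\big[X(X+\kappa I)^{-1}\big].$$
This is the Silverstein equation for $k$ independent $\mathcal N(0,X/k)$ examples. Up to the $-1$ in (1), the right-hand side of (2) is therefore the Gaussian prediction, which answers our second question.

## 4 Sharpness in high dimensions

The constant in (A) is optimal for all $k\ge d$, as it is with repetitions [20]. Take $k$ copies of each of $Ne_1,\dots,Ne_{d-1},e_d$, and $C=I$. As $N\to\infty$, the value of the relaxation tends to $1/k$. A nonsingular design contains at most $k-d+1$ copies of $e_d$, so its value is at least $1/(k-d+1)$.

The other bounds are attained asymptotically by random pools.

**Proposition 4.1.** *Let $x_i=k/m$ for all $i$, and let $d\to\infty$. The following hold with probability tending to one, simultaneously for all designs $S$.*

1. *Let $v_1,\dots,v_m$ be the rows of a Haar-distributed $m\times d$ matrix with orthonormal columns. If $d/m\to\alpha$ and $k/m\to\beta$, with $0<\alpha<\beta<1$, then*
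$$\lambda_{\min}(A_S)\le\big(\mathsf w(\alpha,\beta)/\beta+o(1)\big)\lambda_{\min}(X).$$
2. *Let $m=k^2$, let the $v_i$ be independent $\mathcal N(0,I/k)$ vectors, and let $d/k\to\gamma\in(0,1)$. Then*
$$(\det A_S)^{1/d}\le(1+o(1))\Big(\frac{k!}{(k-d)!\,k^d}\det X\Big)^{1/d}.$$
3. *Take the same Gaussian pool with any $\gamma\in(0,\infty)$. Let $B\succeq bI$, with $b>0$ fixed, be deterministic and have a limiting spectral distribution. If $u$ gives equality in (1), then*
$$\operatorname{tr}[X(B+A_S)^{-1}]=(1+o(1))\operatorname{tr}[X(B+uX)^{-1}].$$

Part 1 and Corollary 3.2 show that the worst-case integrality gap of E-design converges to $\beta/\mathsf w(\alpha,\beta)$. Letting $\beta\to0$ with $\alpha/\beta=\gamma$ gives $(1-\sqrt\gamma)^{-2}$, so (E) is asymptotically optimal.

The proof combines concentration of spectral measures [10] with a union bound. Related obstructions are known for sequential selection, both against an adversary [24] and from subexponential Gaussian pools [16].

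**Limitations.** The three sets in Theorem 2.1 may differ, and we have not optimized the running time of that theorem. We do not treat the generalized ratio objective of [12, 20]. Our lower bound for E-design requires $d/k$ to stay away from one. The other question raised in [12], whether the gap at $k=d$ is of order $d$ or $d^2$, is not resolved here.

## 5 Conclusions

The E-, A- and D-design guarantees of [12] do not depend on the ability to repeat an experiment. With a prior, every pool contains a design that meets the Gaussian prediction for a given trace criterion, up to one example. On Gaussian pools no design does asymptotically better. It would be useful to obtain equally precise results under several budget constraints, and to find one design that meets all three guarantees at once.

# Supplementary Material

## A Preliminaries

### A.1 Notation

For $T\subseteq[m]$, we write $y^T:=\prod_{i\in T}y_i$. The matrix $V_T$ has columns $v_i$, $i\in T$. The vector $z[T]$ is $z$ with its coordinates in $T$ replaced by $1$. We use $(n)_t:=n(n-1)\cdots(n-t+1)$, and $Q_s$ denotes the coefficient of $w^s$ in a polynomial $Q(w)$.

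The maps $y\mapsto\det(M+A_y)$ and $y\mapsto\operatorname{adj}(M+A_y)$ are multi-affine. For any multi-affine $F$ and $w>0$,
$$\mathbb E_y\big[w^{|S|}F(\mathbf 1_S)\big]=F\bigg(\Big(\frac{y_jw}{1-y_j+y_jw}\Big)_j\bigg)\prod_j(1-y_j+y_jw).\tag{3}$$
This is checked on monomials.

### A.2 Quoted results

A polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part.

**Fact A.1** (see [5]). Elementary symmetric polynomials are stable. Each of the following operations returns a stable polynomial or zero: rescaling a variable by a positive constant, setting a variable to zero, and differentiating in a nonnegative direction.

**Fact A.2** ([2, Section 3]). If $\mu$ is a law on $k$-subsets and $\sum_S\mu(S)y^S$ is stable, then $\mathbb E_\mu\det(A_S-\ell I)$ is real-rooted in $\ell$.

**Fact A.3** ([17, Theorem 2.7]). Let $f,g$ be monic polynomials of equal degree whose convex combinations are all real-rooted. The smallest root of any such combination is at most the larger of the smallest roots of $f$ and $g$.

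**Fact A.4** ([15], in particular Theorem 6.2). Let the columns of an $m\times r$ matrix $U$ be a basis of a subspace $\mathcal U\subseteq\mathbb R^m$. The *determinantal law* of $\mathcal U$ gives each $r$-set $R$ probability proportional to the squared minor of $U$ on the rows $R$. It satisfies $\mathbb P(T\subseteq R)=\det\Pi_{T,T}$, where $\Pi$ is the orthogonal projection onto $\mathcal U$. If $\mathcal U'\subseteq\mathcal U$, the two determinantal laws can be coupled so that $R'\subseteq R$.

**Fact A.5** ([26]). For a fixed design in the setting of Proposition 4.1(1), the spectral distribution of $A_S$ converges in probability to a deterministic law. The minimum of its support is $\mathsf w(\alpha,\beta)$.

**Fact A.6** ([22]). Let $Z$ be a $d\times k$ standard Gaussian matrix with $d/k\to\gamma$, and let the spectral distribution of $B$ converge to $H$. Then the spectral distribution of $B+ZZ^\top/k$ converges almost surely. The Stieltjes transform of the limit satisfies
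$$s(\zeta)=\int\frac{dH(\xi)}{\xi-\zeta+(1+\gamma s(\zeta))^{-1}},\qquad\operatorname{Im}\zeta>0.$$
For $B=0$ the limit is the Marchenko–Pastur law. If $\gamma<1$, its logarithmic mean is $\gamma^{-1}\int_0^\gamma\log(1-t)\,dt$.

## B Missing proofs of Section 2

### B.1 Bernoulli sums with parameters above one

The next lemma extends one side of Darroch's theorem on the mode of a Bernoulli sum [8]. Its proof uses the barrier estimate for differentiation from [18], which we reprove.

**Lemma B.1.** *Let $p_1,\dots,p_n>0$ have sum $\sigma$, and let $Q(w):=\prod_j(1-p_j+p_jw)$. Let $s\ge0$ be an integer.*

1. *If $s>\sigma-1$, then $Q_s\ge0$, with strict inequality when $s\le n$.*
2. *If $s\ge\sigma$, then $Q_s\ge Q_{s+1}$.*

*Proof.* Both claims are clear for $s\ge n$. Put $b_s:=1-s/\sigma$. We show by induction on $s\le n-1$ that all roots of the derivative $Q^{(s)}$ are real and smaller than $b_s$, and that
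$$Q^{(s+1)}(b_s)/Q^{(s)}(b_s)\le\sigma.\tag{4}$$
For $s=0$, the roots are $1-1/p_j<1$, and $Q'(1)/Q(1)=\sigma$.

Assume the statement for $f:=Q^{(s)}$, and let $\rho$ be the largest root of $f$. By (4), $1/(b_s-\rho)\le\sigma$. Hence
$$\rho\le b_{s+1},\tag{5}$$
with strict inequality if $\deg f\ge2$.

In that case, consider $\phi:=f/f'$. It is a constant multiple of a harmonic mean of positive affine functions on $(\rho,\infty)$, so it is concave there. Therefore
$$1/\sigma\le\phi(b_s)\le\phi(b_{s+1})+\phi'(b_{s+1})/\sigma .$$
Since $f''/f'=(1-\phi')/\phi$, this is (4) for $s+1$. The roots of $f'$ are real and at most $\rho$, which completes the induction.

If $s>\sigma-1$, then (5) shows that all roots of $Q^{(s)}$ are negative. Its leading coefficient is positive, so $Q_s>0$.

If $s\ge\sigma$, then $b_s\le0$. The ratio $f'/f$ decreases to the right of the roots, so (4) gives $(s+1)Q_{s+1}\le\sigma Q_s$. The second claim follows. ∎

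*Proof of Lemma 2.2.* Let
$$Q(w):=\prod_{j\ne i}(1-p_j+p_jw),\qquad\sigma:=\sum_{j\ne i}p_j\le k-z_i .$$
Write $Q^j$ for $Q$ with the $j$-th factor removed, and set
$$N:=\sum_{j\ne i}z_j(1-p_j)Q^j,\qquad W:=\sum_{j\ne i}p_j(1-p_j)Q^j .$$
The values of $\hat h$ when its $i$-th coordinate is $1$ and $0$ are $N_{k-1}$ and $N_k+z_iQ_k$, respectively. Since $\hat h$ is affine in that coordinate, it suffices to prove
$$N_{k-1}\ge N_k+z_iQ_k\qquad\text{and}\qquad N_{k-1}>0.\tag{6}$$

The product rule gives $wQ'-\sigma Q=(w-1)W$. In terms of coefficients,
$$W_{s-1}-W_s=(s-\sigma)Q_s .$$
By Lemma B.1, $Q_s\ge0$ for $s\ge k$. Also $Q_k>0$, because $k\le m-1$. Consequently
$$W_{k-1}-W_k\ge z_iQ_k,\qquad W_{k-1}=\sum_{s\ge k}(s-\sigma)Q_s>0 .$$
So (6) holds with $W$ in place of $N$.

It remains to consider
$$N-W=\sum_{j\ne i}(p_j-z_j)(p_j-1)\,Q^j .$$
The $j$-th weight vanishes unless $p_j>1$, in which case it is positive. For such $j$, the parameters of $Q^j$ sum to less than $k-1$. Lemma B.1 then gives $Q^j_{k-1}\ge Q^j_k\ge0$. Adding these terms to $W$ preserves (6). ∎

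### B.2 E- and A-design

*Proof of Proposition 2.3.* Both claims are invariant under an invertible change of coordinates, so assume $X=I$. Let $z=ux$. Let $R$ follow the determinantal law of
$$\mathcal U:=\big\{(\sqrt{x_i}\,\langle v_i,f\rangle)_i:f\in\mathbb R^d\big\}.$$
Then $|R|=d$, and $\mathbb P(T\subseteq R)=x^T\det(V_T^\top V_T)$. We will also use
$$\mathbb E_z\big[h(S)\mathbf 1\{T\subseteq S\}\big]=z^T\,\hat h(z[T]).\tag{7}$$

*Part 1.* Put $\lambda_j:=z_j/(1-z_j)$, and let $\mathsf e_{k+1}$ be the elementary symmetric polynomial of degree $k+1$. The generating polynomial of $\mu_z$ is proportional to
$$\sum_j(1-z_j)\,\partial_{y_j}\,\mathsf e_{k+1}(\lambda_1y_1,\dots,\lambda_my_m).$$
It is stable by Fact A.1, so the roots are real by Fact A.2.

There are no negative roots, since $A_S\succeq0$. Fix $\ell\in[0,u^2]$ and put $\kappa:=u/(u-\ell)$, so that $1\le\kappa\le1/(1-u)$. By the Cauchy–Binet formula,
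$$\det(A_S-\ell I)=\sum_{T\subseteq S,\ |T|\le d}(-\ell)^{d-|T|}\det(V_T^\top V_T).$$
Together with (7), this yields
$$\mathbb E_z\big[h(S)\det(A_S-\ell I)\big]=\mathbb E\sum_{T\subseteq R}(-\ell)^{d-|T|}u^{|T|}\,\hat h(z[T])=(u-\ell)^d\,\mathbb E\,\hat h(p^R).$$
Here $p^R_j:=\kappa+(1-\kappa)z_j$ for $j\in R$, and $p^R_j:=z_j$ otherwise. The last equality uses multi-affinity and $1-\kappa=-\ell/(u-\ell)$.

For $j\in R$ we have $1\le p_j^R\le z_j+\kappa$. Pick $i\in R$ and reset the $i$-th coordinate of $p^R$ to $z_i$. The resulting vector has sum at most
$$uk+(d-1)\kappa\le uk+\frac{d-1}{1-u}=k.$$
Lemma 2.2 applies to this vector. Since $p_i^R\ge1$, it gives $\hat h(p^R)>0$. This holds for every $R$, so $\ell$ is not a root.

*Part 2.* Fix a unit vector $e$. The Cauchy–Binet formula gives
$$e^\top\operatorname{adj}(A_y)\,e=\sum_{|T|=d-1}y^T\det[e,V_T]^2 .$$
Let $T$ be a random $(d-1)$-set with probability proportional to $z^T\det[e,V_T]^2$. This is the determinantal law of the subspace of $\mathcal U$ given by $f\perp e$. By (7),
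$$\mathbb E_z\big[h(S)\,e^\top\operatorname{adj}(A_S)e\big]=u^{d-1}\,\mathbb E\,\hat h(z[T]),\qquad\mathbb E_z\big[h(S)\det A_S\big]=u^d\,\mathbb E\,\hat h(z[R]).$$
By Fact A.4, we can couple the two sets so that $R=T\cup\{i\}$ for some $i\notin T$. The vector $z[T]$ has sum at most $uk+d-1=k$. Lemma 2.2 therefore gives $\hat h(z[T])\le\hat h(z[R])$ and $\hat h(z[R])>0$. The claim follows. ∎

*Proof of Theorem 2.1, parts (E) and (A).* Discard the indices with $x_i=0$. If only $k$ remain, select them. If $d=1$, select the $k$ largest values of $v_i^2$. Otherwise Proposition 2.3 applies.

We decide the membership of $1,2,\dots,m$ in turn. A *node* is a partial decision. Its sum for a function $F$ is $\sum\mu_z(S)F(\mathbf 1_S)$, taken over the sets consistent with it.

For (E), assume again $X=I$ and take $F(y)=\det(A_y-\ell I)$. Restricting $\mu_z$ to a node preserves stability of its generating polynomial, by Fact A.1. Reweighting the two children of a node by positive constants amounts to rescaling one variable, so it also preserves stability.

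By Fact A.2, all nonzero nonnegative combinations of the two child polynomials are real-rooted. By Fact A.3, if all roots at a node exceed $u^2$, the same holds at some child of positive probability. We recognize such a child by checking that all $d+1$ coefficients of its polynomial, in the variable $u^2-\ell$, are positive. The leaf we reach satisfies (E).

For (A), consider the ratio of the node sums for $\operatorname{tr}(C\operatorname{adj}A_y)$ and $\det A_y$. At the root, it is at most $u^{-1}\operatorname{tr}(CX^{-1})$. Both sums are nonnegative and additive over children. Hence some child has a positive denominator and no larger ratio. At a leaf, the ratio equals $\operatorname{tr}(CA_S^{-1})$.

It remains to compute the node sums. Let $y$ be $z$ with the decided coordinates set to $0$ or $1$, and let $y^{(j)}$ be $y$ with its $j$-th coordinate set to $0$. Up to a positive factor independent of $F$, the node sum is
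$$\mathbb E_y[h(S)F(\mathbf 1_S)]=\sum_jz_j(1-y_j)\,\mathbb E_{y^{(j)}}\big[\mathbf 1\{|S|=k\}F(\mathbf 1_S)\big].$$
Each expectation on the right is the coefficient of $w^k$ in (3). It can be computed in polynomial time by interpolation in $w$, and also in $\ell$ for (E). ∎

### B.3 D-design

A *state* consists of a matrix $M\succeq0$, a remaining budget $n\ge1$, and a probability vector $p$ on the available indices with $0<p_j\le1/n$. Expand $\det(M+A_y)=\sum_Tc_Ty^T$, where $c_T\ge0$. The *value* of the state is
$$\Phi:=\sum_Tc_T\,p^T\,(n)_{|T|}.$$
It can be computed from the coefficients of $s\mapsto\det(M+sA_p)$.

For $n\ge2$, *selecting* $i$ replaces $M$ by $M+v_iv_i^\top$ and $n$ by $n-1$. It also deletes $i$ and divides the remaining probabilities by $1-p_i$. These are then at most $1/(n-1)$, so the result is again a state. Denote its value by $\Phi_i$.

**Lemma B.2.** *If $n\ge2$ and $\Phi>0$, then $\Phi_i\ge\Phi$ for some available $i$.*

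*Proof.* Let $T$ be a random set with law $c_Tp^T(n)_{|T|}/\Phi$. Choose $i$ such that
$$\tau:=\mathbb P(i\in T)\ge p_i\,\mathbb E|T|.\tag{8}$$
This is possible because both sides sum to $\mathbb E|T|$ over $i$. Put
$$q:=p_i\le\tfrac12,\qquad\delta:=nq\le1,\qquad\eta:=\frac q{1-q},\qquad t:=|T\setminus\{i\}|.$$
Let $\mathbb E^0$ and $\mathbb E^1$ denote conditioning on $i\notin T$ and on $i\in T$. We have
$$\Phi_i=\sum_{T\not\ni i}(c_T+c_{T\cup\{i\}})\,p^T(1+\eta)^{|T|}(n-1)_{|T|}.$$
Since $(n-1)_t=(1-t/n)(n)_t=(n)_{t+1}/n$, it follows that
$$\frac{\Phi_i}{\Phi}=(1-\tau)\,\mathbb E^0\Big[\Big(1-\frac tn\Big)(1+\eta)^t\Big]+\frac\tau\delta\,\mathbb E^1\big[(1+\eta)^t\big].$$
This is at least $1$ if $\tau=1$. If $\tau=0$, then (8) forces $T=\emptyset$, and the ratio equals $1$. Assume from now on that $0<\tau<1$.

*Step 1: reduction to factorial moments.* Let $a_j:=\mathbb E^0(t)_j$ and $b_j:=\mathbb E^1(t)_j$. We use $t\le n$, the identity $(1+\eta)/n=\eta/\delta$, and the bound
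$$(1+\eta)^t\ge1+\eta t+\tfrac12\eta^2(t)_2 .$$
Expanding gives
$$\delta\Big(\frac{\Phi_i}\Phi-1\Big)\ge\tau\Big[1-\delta+\eta b_1+\frac{\eta^2}2b_2\Big]-(1-\tau)\Big[\eta(1-\delta)a_1+\frac{\eta^2}2\big((2-\delta)a_2+qa_3\big)\Big].$$
Condition (8) is equivalent to $\tau\ge\eta\big((1-\tau)a_1+\tau b_1\big)$. Apply it to the term $\tau(1-\delta)$. The right-hand side above is then at least
$$\tau\eta\Big[(2-\delta)b_1+\frac\eta2b_2\Big]-(1-\tau)\frac{\eta^2}2\big[(2-\delta)a_2+qa_3\big].$$
Since $\tau\ge\eta(1-\tau)a_1$ and $\eta\ge q$, this is at least $\frac12(1-\tau)\eta^2\Delta$, where
$$\Delta:=(2-\delta)(2a_1b_1-a_2)+q\,(a_1b_2-a_3).$$
It suffices to prove $\Delta\ge0$. Note that $\Delta$ is affine in each of the two conditional laws of $t$ separately.

*Step 2: adjacent laws.* Call a pair of laws *adjacent* if they are the laws of $N+\xi$ and $N$. Here $N$ is a sum of independent Bernoulli variables, and $\xi$ is an independent Bernoulli variable with mean $r\in[0,1]$. For such a pair,
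$$a_1=b_1+r,\qquad a_2=b_2+2rb_1,\qquad a_3=b_3+3rb_2 .$$
The moment $b_j$ is the sum of the products of the parameters of $N$ over ordered $j$-tuples of distinct indices. Hence $b_2\le b_1^2$ and $b_3\le b_1b_2$. Therefore
$$\Delta=(2-\delta)(2b_1^2-b_2)+q\,(b_1b_2-b_3-2rb_2)\ge(2-\delta-2q)\,b_2\ge0 .$$

*Step 3: reduction to adjacent laws.* Let $Y:=\sum_{j\ne i}p_jv_jv_j^\top$, and set
$$f(s):=\det(M+sY),\qquad g(s):=v_i^\top\operatorname{adj}(M+sY)\,v_i .$$
Write $\partial$ for differentiation in a new variable $\zeta$. The two conditional laws of $t$ are as follows.

- Given $i\notin T$, the law is proportional to the coefficient of $\zeta^{n-t}$ in $f(\partial)\zeta^n$.
- Given $i\in T$, the law is proportional to the coefficient of $\zeta^{n-1-t}$ in $\partial\, g(\partial)\zeta^n$.

Since $\tau<1$, we have $f\not\equiv0$, and so $M+Y\succ0$. Diagonalize $M$ and $Y$ simultaneously by congruence. This writes $f$ as a product of factors $\alpha+\beta s$ with $\alpha,\beta\ge0$. It also writes $g$ as a nonnegative combination of the quotients of $f$ by one such factor. Because $\Delta$ is affine in the second law, we may assume that $f=(\alpha+\beta s)g$.

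Let $L:=g(\partial)\zeta^n$. Operators of the form $\alpha+\beta\partial$ preserve real-rootedness. Thus $L$ is real-rooted with nonnegative coefficients, and it is proportional to
$$\prod_{j=1}^n\big(r_j+(1-r_j)\zeta\big),\qquad r_j\in[0,1].$$
Its coefficients of $\zeta^{n-t}$ describe a Bernoulli sum $N$. Likewise, the coefficients of $\zeta^{n-1-t}$ in $L'$ describe a Bernoulli sum $N'$. The second law is that of $N'$.

Since $f(\partial)\zeta^n=\alpha L+\beta L'$, the first law is a mixture of the laws of $N$ and $N'+1$. The pair $(N'+1,N')$ is adjacent. For the pair $(N,N')$, the product rule shows that the law of $N'$ is a mixture of the laws of $N$ with one summand removed. Each of these forms an adjacent pair with $N$. Step 2 and affinity now give $\Delta\ge0$. ∎

*Proof of Theorem 2.1, part (D).* Start with $M=0$, $n=k$, and $p=x/k$ on the support of $x$. The initial value is $(k)_d\,k^{-d}\det X>0$.

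While $n\ge2$, select an index that maximizes $\Phi_i$. By Lemma B.2, the value never decreases. When $n=1$, the value is $\sum_jp_j\det(M+v_jv_j^\top)$, and we select the best remaining index. The $k$ selected indices are distinct and satisfy (D). ∎

## C Missing proofs of Section 3

### C.1 One-pass rounding

*Proof of Theorem 3.1.* Let
$$F(z):=\det(M+A_z),\qquad G:=(M+A_z)^{-1},\qquad\Psi(z):=\sum_jc_j\pi_j(z).$$
The matrix determinant lemma gives $\pi_j(z)F(z)=z_jF(z[\{j\}])$. Hence $\Psi F$ is multi-affine.

Take $i$ with $0<z_i<1$, and put $g:=v_i^\top Gv_i$. Let $z^0$ and $z^1$ be obtained by setting $z_i$ to $0$ and to $1$. Observe that
$$1-\pi_i(z)=(1-z_i)(1-z_ig).$$

If $z_ig<1$, then $M+A_{z^0}$ and $M+A_{z^1}$ are both positive definite. Affinity of $\Psi F$ in $z_i$ gives
$$\Psi(z)=\pi_i(z)\Psi(z^1)+(1-\pi_i(z))\Psi(z^0).$$
This is a convex combination. We move to the endpoint with the smaller value of $\Psi$.

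If $z_ig\ge1$, then $\pi_i(z)\ge1=\pi_i(z^1)$, and we move to $z^1$. This decreases $G$ in the semidefinite order, so no other $\pi_j$ increases.

In both cases, positive definiteness is preserved and $\Psi$ does not increase. After one pass, $z=\mathbf 1_S$ and $\Psi(z)=\sum_{i\in S}c_i$.

For the running time, write
$$\Psi(z)=\langle c,z\rangle+\operatorname{tr}\Big(G\sum_jc_jz_j(1-z_j)v_jv_j^\top\Big).$$
Each step changes both matrices in this trace by a rank-one update, which costs $O(d^2)$ operations. ∎

*Proof of Corollary 3.2.* A set with fewer than $k$ elements can be padded to a design without harming any lower bound.

*Part 1.* Let $u:=1-\sqrt{d_B/k}$. Apply Theorem 3.1 with unit costs, $z=ux$ and $M=B-u^2(B+X)$. Then $M+A_z\succeq u(1-u)(B+X)$. Hence
$$\sum_i\pi_i(z)\le uk+\frac{d_B}{1-u}=k.$$

*A common step for parts 2 and 3.* For $\theta>0$, define the concave function
$$\varphi_\theta(y):=\tfrac12\Big(1-\theta+\sqrt{(1-\theta)^2+4\theta y}\Big)\ge0 .$$
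For $y\in(0,1)$, the number $z=\varphi_\theta(y)$ is the solution in $(y,1)$ of $z(1-z)=\theta(z-y)$.

Given $y\in[0,1)^m$, discard the indices with $y_j=0$ and work in the span of the remaining vectors. Take $z_j=\varphi_\theta(y_j)$ and $M=-A_y$. Then
$$M+A_z=\theta^{-1}\sum_jz_j(1-z_j)v_jv_j^\top\succ0,$$
and so $\sum_j(\pi_j(z)-z_j)\le\theta d$. Theorem 3.1 gives a set with
$$A_S\succeq A_y,\qquad\sum_{j\in S}c_j\le\sum_jc_j\varphi_\theta(y_j)+\theta d\,\|c\|_\infty.\tag{9}$$

*Part 2.* Select every index with $x_j=1$, and let $y$ be $x$ with these coordinates set to zero. If $\langle c,y\rangle=0$, also select the support of $y$.

Otherwise, use (9) with $\theta=1+\sqrt{\langle c,y\rangle/(d\|c\|_\infty)}$. Since $\varphi_\theta(y_j)\le\theta y_j/(\theta-1)$, the total cost is at most
$$\langle c,x-y\rangle+\Big(\sqrt{\langle c,y\rangle}+\sqrt{d\|c\|_\infty}\Big)^2\le\Big(\sqrt{\langle c,x\rangle}+\sqrt{d\|c\|_\infty}\Big)^2.$$

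*Part 3.* Choose angles $a,b,t\in[0,\pi/2]$ with
$$\alpha:=\frac dm=\sin^2a,\qquad\frac{k+1}m=\sin^2b,\qquad\bar y:=\frac{\ell k}m=\sin^2t .$$
The hypothesis on $\ell$ says that $t<b-a$. In particular,
$$\bar y<\sin(b-a)\sin(b+a)=\frac{k+1-d}m\le\frac km,$$
so $\ell<1$.

Set $s:=\sqrt{\alpha\bar y(1-\bar y)/(1-\alpha)}$ and $\bar z:=\bar y+s$. We have $\bar z<1$, because $\alpha+\bar y<1$. Let $\theta:=\bar z(1-\bar z)/s$, so that $\varphi_\theta(\bar y)=\bar z$.

Apply (9) with $y=\ell x$ and unit costs. By concavity of $\varphi_\theta$,
$$\frac{|S|}m\le\bar z+\alpha\theta=\Big(\sqrt{\bar y(1-\alpha)}+\sqrt{\alpha(1-\bar y)}\Big)^2=\sin^2(a+t)<\frac{k+1}m .$$
Thus $|S|\le k$. ∎

### C.2 Posterior covariance

*Proof of Theorem 3.3.* Discard the indices with $x_i=0$; at least $k$ remain. Let $z=ux$ and $G:=(B+uX)^{-1}$. Let $U$ have columns $\sqrt{z_i(1-z_i)}\,v_i$, and set
$$K:=\operatorname{diag}(z)+U^\top GU\succ0 .$$
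By (1), $\operatorname{tr}K\le uk+\operatorname{df}(u)\le k-1$.

With $\omega=w-1$, we have
$$\frac{z_iw}{1+z_i\omega}=z_i+\frac{z_i(1-z_i)\,\omega}{1+z_i\omega}.$$
Thus (3) and Sylvester's determinant identity give
$$\mathbb E_z\big[w^{|S|}\det(B+A_S)\big]=\det(B+uX)\,Q(w),\qquad Q(w):=\det(I+\omega K).\tag{10}$$
The polynomial $Q$ has the form of Lemma B.1, with the eigenvalues of $K$ as parameters. Hence $Q_k>0$.

Let $(\psi_a)_a$ be an orthonormal eigenbasis of $K$, and let $Q^a$ be $Q$ with its $a$-th factor removed. Fix $e\in\mathbb R^d$. Replace $B$ by $B+\varepsilon ee^\top$ in (10), and differentiate at $\varepsilon=0$. The derivative of $K$ is $-ff^\top$, where $f:=U^\top Ge$. Extracting the coefficient of $w^k$ gives
$$\frac{\mathbb E_z\big[\mathbf 1\{|S|=k\}\,e^\top\operatorname{adj}(B+A_S)e\big]}{\det(B+uX)}=(e^\top Ge)\,Q_k-\sum_a\langle f,\psi_a\rangle^2\big(Q^a_{k-1}-Q^a_k\big).$$
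The last sum is nonnegative by Lemma B.1. Therefore
$$\mathbb E_z\big[\mathbf 1\{|S|=k\}\operatorname{adj}(B+A_S)\big]\preceq G\;\mathbb E_z\big[\mathbf 1\{|S|=k\}\det(B+A_S)\big],$$
and the expectation on the right is positive. The descent used for (A), with $h$ replaced by $\mathbf 1\{|S|=k\}$, now finds a design satisfying (2).

Finally, suppose that $k>d_B+1$. Since $\operatorname{df}$ is nondecreasing, $u=(k-d_B-1)/k$ satisfies (1). The last claim follows from $B+uX\succeq u(B+X)$. ∎

## D Missing proofs of Section 4

*Proof of Proposition 4.1.*

*Part 1.* Here $X=(k/m)I$. Realize the pool as the first $d$ columns of a Haar matrix in $SO(m)$. Fix $\varepsilon>0$ and define
$$f(\xi):=\big(\mathsf w(\alpha,\beta)+\varepsilon-\xi\big)_+,\qquad F_S:=d^{-1}\operatorname{tr}f(A_S).$$
The law of $F_S$ does not depend on $S$. By Fact A.5, its mean tends to a positive constant.

By the Hoffman–Wielandt inequality, $F_S$ is a $(2/\sqrt d)$-Lipschitz function of the Haar matrix in Frobenius norm. Concentration on $SO(m)$ [19, Theorem 5.17] gives
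$$\mathbb P(|F_S-\mathbb EF_S|>t)\le2e^{-c\,md\,t^2}$$
for an absolute constant $c>0$.

There are at most $2^m$ designs. With probability tending to one, every $F_S$ is therefore positive. Every $A_S$ then has an eigenvalue below $\mathsf w(\alpha,\beta)+\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

*Parts 2 and 3.* Since $m/d\to\infty$, we have $\|X-I\|\to0$ in probability. For a fixed design, $A_S=ZZ^\top/k$ with $Z$ standard Gaussian.

Let $f$ be such that $s\mapsto f(s^2)$ is $L$-Lipschitz. Apply the Hoffman–Wielandt inequality to the singular values of $[B^{1/2},Z/\sqrt k]$. It shows that
$$F_S:=d^{-1}\operatorname{tr}f(B+A_S)$$
is $(L/\sqrt{dk})$-Lipschitz in $Z$. By Gaussian concentration,
$$\mathbb P(|F_S-\mathbb EF_S|>t)\le2e^{-dk\,t^2/(2L^2)} .$$
There are at most $m^k=e^{2k\log k}$ designs. Hence the limit in probability of $F_S$ for one design holds uniformly over all designs.

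For part 2, take $B=0$ and $f(\xi)=\log(\xi+\varepsilon)$. Fact A.6 applies to this $f$, because $\|ZZ^\top/k\|$ is bounded with probability tending to one. Letting $\varepsilon\downarrow0$ gives, in probability,
$$\max_S\frac1d\log\det A_S\le\frac1\gamma\int_0^\gamma\log(1-t)\,dt+o(1)=\frac1d\log\frac{(k)_d}{k^d}+o(1).$$
Since $(\det X)^{1/d}\to1$, this is the claim.

For part 3, take $f(\xi)=1/\max(\xi,b)$, and let $H$ be the limiting spectral distribution of $B$. All eigenvalues of $B+A_S$ are at least $b$, so the equation of Fact A.6 extends by continuity to $\zeta=0$. Uniformly in $S$, we obtain
$$\frac1d\operat{tr}(B+A_S)^{-1}\to s=\int\frac{dH(\xi)}{\xi+u_\infty},\qquad u_\infty:=\frac1{1+\gamma s}.$$
Thus $u_\infty$ solves
$$u+\gamma\int\frac{u}{\xi+u}\,dH(\xi)=1 .$$
The left-hand side is strictly increasing in $u$, and it is the limit of $u+\operatorname{df}(u)/k$. So the solution of (1) with equality converges to $u_\infty$. Since $X\to I$, both traces in part 3, divided by $d$, converge to $s>0$. ∎
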